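# Truthful Vertex-Weighted Bipartite $b$-Matching for Risk-Averse Agents: The Optimal Ratio Lies Between $1+e^{-2}$ and $1.16$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized mechanisms without money for the Maximum Vertex-weighted $b$-Matching (MVbM) problem when agents can hide edges. Auricchio, Ma, and Zhang proved that the best approximation ratio of a deterministic truthful mechanism is $2$. We ask how far randomization can lower this ratio if truthfulness must hold for every risk-averse agent, that is, for every non-decreasing concave utility function.

First, we construct instances that force every such mechanism to have ratio at least $1+e^{-2}\approx1.135$. Second, we prove that maximizing a randomly weighted welfare is truthful in this sense and has ratio below $1.16$, for arbitrary graphs, values, and capacities. In particular, this mechanism is truthful in expectation. Third, when capacities equal $1$ and the tasks come in known classes of at least $R$ identical copies, a variant has ratio $1+e^{-2}+O(R^{-1/2})$. The lower bound is therefore asymptotically tight on these instances. Finally, if truthfulness must hold for every non-decreasing utility function, the optimal ratio is exactly $e/(e-1)$.

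**Keywords:** Mechanism Design without Money, Matching, Risk Aversion, Approximation Ratio

## 1 Introduction

A department has to name one responsible employee for each project that it reports. Projects have public values, and each employee can answer for only a few of them. The department wants the reported total to be large, while each employee wants credit for valuable projects. An employee may therefore conceal a minor project in order to be named on a major one.

Auricchio, Ma, and Zhang [2], extending [3], modelled this situation as an MVbM problem with private edges. They showed that a greedy mechanism, $\mathbb M_{AP}$, is truthful with ratio $2$, and that no deterministic truthful mechanism does better. They also shuffled the agents in an optimal mechanism. This reduced manipulation in their experiments, but they proved that it does not give truthfulness in expectation.

A lottery raises a further issue. An employee who needs some credit may hide edges in order to obtain a safer outcome, even if its mean is lower. We therefore look for lotteries that no risk-averse agent wants to manipulate.

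**Randomized mechanisms for matching problems.** Dughmi and Ghosh [7] introduced assignment with private edges. Their lower bound of $2/(2\sqrt2-1)\approx1.094$ for truthfulness in expectation uses a vertex-weighted instance, so it applies here. The best earlier upper bound known to us is $e/(e-1)\approx1.582$. It follows from the analysis of the Ranking algorithm [10, 1], whose link with truthful house allocation appears in [11]. When agents own arbitrary sets of weighted edges, the logarithmic ratio of [5] was recently improved to $6.018$ [4].

Dughmi and Peres [8] showed that payments can make any truthful-in-expectation mechanism truthful for risk-averse agents. We use their incentive notion, but their transformation is unavailable without money. Truthfulness for restricted sets of utility functions has also been studied in voting [12].

### Our Contributions

**The lower bound.** No mechanism that is truthful for risk-averse agents has ratio below $1+e^{-2}$ (Theorem 2). The construction uses unit capacities, and the only manipulation it needs is hiding the least valuable tasks.

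**The upper bound.** The mechanism $\mathbb M_{RW}$ gives each agent a uniform random weight and maximizes the weighted welfare. Its truthfulness (Theorem 1) is an application of the envelope identity behind VCG mechanisms [14]. The main work is to prove that its ratio is below $1.16$ on every instance (Theorem 3). The two bounds differ by less than $0.025$. We do not close this gap in general.

**Tight cases.** The constant $1+e^{-2}$ is asymptotically exact for unit capacities and many copies of each task (Theorem 4). Without concavity, the exact answer is $e/(e-1)$ (Theorem 5).

| Requirement | Lower bound | Upper bound |
|---|---|---|
| Deterministic and truthful | $2$ [2] | $2$ [2] |
| Truthful for all non-decreasing utilities | $e/(e-1)$ | $e/(e-1)$ |
| Truthful for risk-averse agents | $1+e^{-2}$ | $<1.16$ |
| Same, with unit capacities and $R$ copies of each task | $1+e^{-2}$ | $1+e^{-2}+O(R^{-1/2})$ |
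| Truthful in expectation | $\approx1.094$ [7] | $<1.16$ |

*Table 1: Approximation ratios. Entries without a citation are proved below.*

## 2 Preliminaries

**The MVbM problem.** Let $(A\cup T,E)$ be a bipartite graph of agents and tasks. Task $j$ has value $q_j>0$, and we write $q(X)=\sum_{j\in X}q_j$. Agent $i$ has capacity $b_i$ and neighbourhood $T_i$. A *bundle* for $i$ is a set $X\subseteq T_i$ with $|X|\le b_i$.

A $b$-matching $\mu$ gives the agents disjoint bundles. The payoff $w_i(\mu)$ is the value of the bundle of $i$, and the welfare is $w(\mu)=\sum_iw_i(\mu)$. We denote the maximum welfare by $\mathrm{OPT}$. When convenient, we pad bundles with *null tasks* of value and price $0$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

**Prices.** Give the edges weights $\omega_{ij}\ge0$, and let $W(T')$ be the maximum weight of a $b$-matching that uses only tasks in $T'$. A pair $(p,\kappa)\ge0$ is *feasible* if $p_j+\kappa_i\ge\omega_{ij}$ on every edge. Its *cost* is $\sum_jp_j+\sum_ib_i\kappa_i$. By linear programming duality and integrality, the minimum cost is $W(T)$.

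Let $W_{-i}$ be the analogue of $W$ without agent $i$. The loss that the other agents suffer when the set $X$ is removed is
$$C_i(X)=W_{-i}(T)-W_{-i}(T\setminus X)\ge0 .$$

In Section 3.5 we use three classical facts that hold for unit capacities. Let $\overline p_j=W(T)-W(T-j)$ and $\underline p_j=W(T+j)-W(T)$, where $T+j$ contains an additional copy of $j$.

- **(P1)** $\underline p_j\le\overline p_j$, since tasks are substitutes [16].
- **(P2)** $C_i(\{j\})\le\overline p_j$ for all $i,j$, since agents and tasks are complements [16].
- **(P3)** If a maximum-weight matching gives $j$ to $i$, then $C_i(\{j\})=\underline p_j$. Both quantities equal the lowest Walrasian price of $j$ [13, 9].

## 3 The MVbM Problem with Risk-Averse Agents

### 3.1 The Game-Theoretical Framework

**The strategies.** As in [2], agents can hide edges but cannot invent them. Our upper bounds also allow them to understate their capacities. Our lower bounds do not use this option.

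**The mechanisms.** A mechanism maps the reports to a random $b$-matching of the reported instance. It is *truthful for* a function $U:[0,\infty)\to\mathbb R$ if reporting truthfully maximizes $\mathbb E[U(w_i)]$, for every agent $i$ and all reports of the others.

A mechanism is *RA-truthful* if it is truthful for every non-decreasing concave $U$. The choice $U(x)=x$ gives truthfulness in expectation. The approximation ratio $ar$ is the supremum of $\mathrm{OPT}/\mathbb E[w(\mu)]$ over all instances.

The mechanism $\mathbb M_{RW}$ has two steps.

1. Draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from $[0,1]$.
2. Return a $b$-matching of maximum weight for $\omega_{ij}=\lambda_iq_j$, breaking ties by a fixed order on edge sets.

From now on, $W$ and $C_i$ refer to these weights. Note that $C_i$ depends neither on $\lambda_i$ nor on the report of $i$.

### 3.2 The Truthfulness of the Mechanism

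Fix the weights $\lambda_{-i}$ of the other agents. Let $B_i(s)$ be the bundle that $i$ receives when $\lambda_i=s$, and let $u_i(s)=q(B_i(s))$. This bundle attains the maximum in
$$f_i(s)=\max_{X\text{ bundle for }i}\big(s\,q(X)-C_i(X)\big).$$
Thus $f_i$ is convex and piecewise linear, $f_i(0)=0$, and $u_i(s)$ is a subgradient at $s$. Hence $u_i$ is non-decreasing and $f_i(s)=\int_0^su_i$.

In other words, $f_i$ is the generalized Lorenz curve of the payoff of $i$. The next proof is the standard link between these curves and concave utilities [18].

**Theorem 1.** *The mechanism $\mathbb M_{RW}$ is RA-truthful, even if agents can also understate their capacities.*

*Proof.* Fix $\lambda_{-i}$ and $\theta\ge0$. Since $u_i$ is non-decreasing,
$$\int_0^1\min\{u_i(s),\theta\}\,ds=\min_{s\in[0,1]}\big(f_i(s)+(1-s)\theta\big).$$
A misreport shrinks the family of bundles and leaves $C_i$ unchanged. It can therefore only lower $f_i$, so the mechanism is truthful for $x\mapsto\min\{x,\theta\}$.

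On the finite set of possible payoffs, every non-decreasing concave function is a constant plus a non-negative combination of such functions. Averaging over $\lambda_{-i}$ completes the proof. ∎

### 3.3 A Lower Bound for Every Mechanism

We use nested instances, in the spirit of the triangular graphs of [10]. The tasks form classes indexed by consecutive integers $k$, and their values increase with $k$. Class $k$ has $Rn_k$ tasks, where $R$ and $n_k$ are positive integers.

There are $R\sum_kn_k$ agents of capacity $1$. Each independently has *type* $k$ with probability proportional to $n_k$. An agent of type $k$ is adjacent to exactly the tasks in the classes $l\ge k$, so it can imitate any larger type.

Fix a mechanism. Let $y_{kl}$ be the probability that an agent of type $k$ receives a task of class $l$. This probability is taken over the other agents' types and the mechanism's randomness, and is averaged over the agent's identity. Then $y_{kl}=0$ for $l<k$, and
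$$\sum_ly_{kl}\le1,\qquad\sum_kn_ky_{kl}\le n_l. \tag{1}$$

Write $q_l$ for the value of class $l$. The expected welfare is $R\sum_{k,l}n_kq_ly_{kl}$. If the mechanism is truthful for $U$ and $U(0)=0$, then independence of the types gives
$$\sum_lU(q_l)\,(y_{kl}-y_{k'l})\ge0\qquad\text{for }k<k'. \tag{2}$$

Finally, match as many agents as possible to the class of their own type. By the law of large numbers,
$$\mathbb E[\mathrm{OPT}]=(1-o(1))\,R\sum_kn_kq_k\qquad\text{as }R\to\infty. \tag{3}$$

**Theorem 2.** *Every RA-truthful mechanism has $ar\ge1+e^{-2}$, even when all capacities equal $1$.*

*Proof.* Take integers $1\le M<Z$ and classes $k=M,\dots,Z$. Set $q_k=k$, $n_M=M$, and $n_k=1$ for $k>M$. Define
$$K=\frac{2}{M^{-2}+Z^{-2}},\qquad\pi(x)=\frac K2\Big(\frac x{M^2}-\frac1x\Big).$$
The function $\pi$ is concave on $[M,Z]$ and satisfies
$$\pi(M)=0,\qquad\pi'(x)\ge\pi'(Z)=1,\qquad x\pi'(x)-\pi(x)=K/x .$$

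For $k=M,\dots,Z$, define
$$U_k(x)=\begin{cases}k\,(\pi'(k)-1)\,x,&0\le x\le k,\\ K+k\,(\pi(x)-x),&k\le x\le Z,\end{cases}$$
and let $U_k$ be constant beyond $Z$. The two pieces have the same value and slope at $k$. Hence $U_k$ is non-decreasing and concave, with $U_k(0)=0$. Moreover, $U_Z\equiv0$.

Set $U_{M-1}\equiv0$. For $l\ge k$, direct substitution gives
$$n_kl+U_k(l)-U_{k-1}(l)=\begin{cases}n_k\pi(l)+K,&k=M,\\ n_k\pi(l),&k>M.\end{cases}$$

For each $k<Z$, take inequality (2) with $U=U_k$ and $k'=k+1$, and add its left side to $\mathbb E[w]/R$. Using (1) and $\pi\ge0$, we obtain
$$\frac{\mathbb E[w]}R\le\sum_{k,l}\big(n_kl+U_k(l)-U_{k-1}(l)\big)y_{kl}\le K+\sum_{l=M+1}^Z\pi(l). \tag{4}$$

Choose $Z=\lfloor eM\rfloor$ and let $M\to\infty$. Then
$$\frac K{M^2}\to\frac{2e^2}{e^2+1},\qquad\frac1K\sum_{l=M+1}^Z\pi(l)\to\frac12\int_1^e\Big(x-\frac1x\Big)dx=\frac{e^2-3}4 .$$
So the right side of (4) is $(1+o(1))M^2e^2/2$. On the other hand,
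$$\sum_kn_kq_k=M^2+\sum_{k=M+1}^Zk=(1+o(1))M^2\,\frac{e^2+1}2 .$$

Every mechanism satisfies $\mathbb E[\mathrm{OPT}]\le ar\cdot\mathbb E[w]$. Using (3), and letting first $R$ and then $M$ tend to infinity, we get $ar\ge(e^2+1)/e^2$. ∎

### 3.4 The Approximation Ratio of $\mathbb M_{RW}$

Fix a $b$-matching of maximum welfare, independently of $\lambda$, and let $O_i$ be its bundle for agent $i$. We compare $B_i(s)$ with $O_i$ rank by rank.

For sets of tasks $X$ and $Y$, list their values in non-increasing order as $x_1,x_2,\dots$ and $y_1,y_2,\dots$, padded with zeros. Let $N_\theta(X)$ be the number of tasks in $X$ of value above $\theta$. Define
$$m(X,Y)=\sum_k\min\{x_k,y_k\}=\int_0^\infty\min\{N_\theta(X),N_\theta(Y)\}\,d\theta .$$

For fixed $\lambda_{-i}$, set
$$m_i(s)=m(O_i,B_i(s)),\qquad v_i(s)=u_i(s)-m_i(s)\ge0,$$
$$F_i(s)=\max_{X\subseteq O_i}\big(s\,q(X)-C_i(X)\big).$$
Thus $v_i$ measures how much the agent upgrades on $O_i$. The function $F_i$ vanishes at $0$, and its slopes lie in $[0,q(O_i)]$.

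**Lemma 1.** *For every $\lambda_{-i}$ and $s\in[0,1]$, we have $\int_0^sm_i\ge F_i(s)$.*

*Proof.* For a bundle $X$, let
$$\Delta_X(s)=q(X)-m(X,B_i(s))=\int_0^\infty\big(N_\theta(X)-N_\theta(B_i(s))\big)^+d\theta .$$
For $X\subseteq O_i$ we have $m_i\ge q(X)-\Delta_X$. It therefore suffices to prove that every bundle satisfies
$$\int_0^1\Delta_X(s)\,ds\le C_i(X). \tag{5}$$

We first establish an exchange property. *If $\Delta_X(s)>0$, there is a bundle $X'=X-x+y$, with $y$ possibly null, such that $q_y<q_x$ and*
$$C_i(X)-C_i(X')\ge s\,(q_x-q_y). \tag{6}$$

Let $\mu$ be the output when $\lambda_i=s$. Let $\nu$ give $X$ to $i$ and allocate $T\setminus X$ optimally among the others. View both as circulations in the network whose arcs go from a root to the agents, from agents to adjacent tasks, and from tasks to the root.

Decompose $\mu-\nu$ into simple unit cycles, each of which agrees in sign with $\mu-\nu$ on every arc. Adding one of these cycles to $\nu$ gives a $b$-matching, and so does subtracting it from $\mu$. Since $\mu$ has maximum weight, each cycle has non-negative weight.

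Each cycle visits $i$ at most once. Hence each $x\in X\setminus B_i(s)$ has its own cycle, which replaces $x$ in the bundle of $i$ by a null task or by a task $y\in B_i(s)\setminus X$. These tasks $y$ are distinct. If $q_y\ge q_x$ held for all $x$, we would have $\Delta_X(s)=0$. So some cycle has $q_y<q_x$. Adding it to $\nu$ shows that
$$s\,q(X')+W_{-i}(T\setminus X')\ge s\,q(X)+W_{-i}(T\setminus X),$$
which is (6).

We now prove (5) by induction on $q(X)$ over the finitely many bundles. If $\Delta_X\equiv0$, there is nothing to prove. Otherwise, let $\tau=\sup\{s:\Delta_X(s)>0\}$. There are finitely many exchanges, so one of them satisfies (6) with $s=\tau$. The integral formula gives $\Delta_X\le\Delta_{X'}+q_x-q_y$ everywhere. Therefore
$$\int_0^1\Delta_X\le\int_0^1\Delta_{X'}+\tau(q_x-q_y)\le C_i(X')+\tau(q_x-q_y)\le C_i(X).\qquad∎$$

The next lemma bounds the welfare lost at a single realization of $\lambda$. Its proof uses the lattice structure of prices [17], in the translated form familiar from discrete convex analysis [15].

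**Lemma 2.** *Fix $\lambda$ and $0\le\alpha\le\beta\le1$, and let $\mu$ be the output of $\mathbb M_{RW}$. Call agent $i$ low if $\lambda_i<\alpha$, middle if $\alpha\le\lambda_i<\beta$, and high otherwise. Then*
$$\begin{aligned}\alpha\,(\mathrm{OPT}-w(\mu))\le{}&\sum_{i\text{ low}}\big[F_i(\alpha)-F_i(\lambda_i)-(\alpha-\lambda_i)u_i(\lambda_i)\big]\\&+\sum_{i\text{ middle}}(\lambda_i-\alpha)\,v_i(\lambda_i)+\sum_{i\text{ high}}F_i(\alpha).\end{aligned}$$

*Proof.* We construct a feasible pair $(p,\kappa)$ that satisfies, for every $o\in O_i$,
$$p_o\ge\alpha q_o\ \text{ if $i$ is high},\qquad p_o+\kappa_i\ge\alpha q_o\ \text{ if $i$ is low}, \tag{7}$$
and whose cost is at most
$$W(T)+\sum_{i\text{ high}}F_i(\alpha)+\sum_{i\text{ low}}\big(F_i(\alpha)-F_i(\lambda_i)\big). \tag{8}$$
We then bound the same cost from below.

*Step 1: raising the prices for one agent.* Let $\mathcal D_i(s)$ be the cost-minimization problem without agent $i$, with the extra constraints $p_o\ge sq_o$ for $o\in O_i$. Its optimum is $W_{-i}(T)+F_i(s)$. To see this, add for each $o\in O_i$ a new agent adjacent only to $o$, with weight $sq_o$, and apply duality.

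Let $(z,\zeta)$ be optimal for $\mathcal D_i(\alpha)$. Given a feasible pair $(p,\kappa)$ and a number $c\ge0$, define for all tasks $j$ and agents $\ell\ne i$
$$\begin{aligned}p'_j&=\max\{p_j,\,z_j-c\},&\kappa'_\ell&=\min\{\kappa_\ell,\,\zeta_\ell+c\},\\p''_j&=\min\{p_j+c,\,z_j\},&\kappa''_\ell&=\max\{\kappa_\ell-c,\,\zeta_\ell\}.\end{aligned}$$
Also set $\kappa'_i=\kappa_i$.

All these numbers are non-negative. Both $p'_j+\kappa'_\ell$ and $p''_j+\kappa''_\ell$ are at least $\min\{p_j+\kappa_\ell,\,z_j+\zeta_\ell\}$, and $p'\ge p$. Hence $(p',\kappa')$ is feasible, and $(p'',\kappa'')$ is feasible for the instance without $i$.

Moreover, $p'+p''=p+z$ and $\kappa'_\ell+\kappa''_\ell=\kappa_\ell+\zeta_\ell$. Replacing $(p,\kappa)$ by $(p',\kappa')$ thus raises the cost by
$$\operatorname{cost}(z,\zeta)-\operatorname{cost}(p'',\kappa''),$$
where both costs omit agent $i$. We use this operation in two ways.

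- If $i$ is high, take $c=0$. Then $p'_o\ge\alpha q_o$ on $O_i$. Since $\operatorname{cost}(p'',\kappa'')\ge W_{-i}(T)$, the cost rises by at most $F_i(\alpha)$.
- If $i$ is low, take $c=\kappa_i$. Then $p'_o+\kappa'_i\ge\alpha q_o$ on $O_i$. Both $p_o+c$ and $z_o$ are at least $\lambda_iq_o$, so $(p'',\kappa'')$ is feasible for $\mathcal D_i(\lambda_i)$. The cost rises by at most $F_i(\alpha)-F_i(\lambda_i)$.

*Step 2: the order of the agents.* Start from a feasible pair of cost $W(T)$, and process all high agents. Then process the low agents, always choosing an unprocessed one with the smallest current $\kappa_i$.

An operation with parameter $c$ changes $\kappa_\ell$ only if $\kappa_\ell>c$, and leaves it at least $c$. Hence the parameters used for the low agents are non-decreasing, and $\kappa_i$ never changes after a low agent $i$ has been processed. Prices never fall. The final pair therefore satisfies (7), and its cost is at most (8).

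*Step 3: the lower bound on the cost.* Let $e_j=p_j-\alpha q_j$. Pad $O_i$ and $B_i(\lambda_i)$ to size $b_i$, and pair their tasks by rank. For each pair $(o,j)$, with $o$ from the first bundle and $j$ from the second, we claim that
$$\kappa_i+e_j^+-e_o^-\ge\begin{cases}0,&i\text{ low},\\(\lambda_i-\alpha)\min\{q_o,q_j\},&i\text{ middle},\\(\lambda_i-\alpha)\,q_j,&i\text{ high}.\end{cases} \tag{9}$$

For a low agent, (7) and $\kappa_i\ge0$ give $\kappa_i\ge e_o^-$. For the other agents, feasibility gives
$$\kappa_i+e_j\ge(\lambda_i-\alpha)q_j,\qquad\kappa_i+e_o\ge(\lambda_i-\alpha)q_o .$$
Use the first inequality if $e_o\ge0$, which always holds for a high agent. Use the second if $e_o<0$. This proves (9).

Let $O=\bigcup_iO_i$. Since $p_j\ge e_j^+$, we have
$$\operatorname{cost}(p,\kappa)-\alpha\,\mathrm{OPT}\ge\sum_ib_i\kappa_i+\sum_{j\in T}e_j^+-\sum_{o\in O}e_o^- .$$
Summing (9) over all pairs shows that the right side is at least
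$$\sum_{i\text{ middle}}(\lambda_i-\alpha)\,m_i(\lambda_i)+\sum_{i\text{ high}}(\lambda_i-\alpha)\,u_i(\lambda_i).$$
Compare this with (8), and substitute $W(T)=\alpha\,w(\mu)+\sum_i(\lambda_i-\alpha)u_i(\lambda_i)$. The lemma follows. ∎

**Theorem 3.** *For arbitrary graphs, values, and capacities, $ar(\mathbb M_{RW})<1.16$.*

*Proof.* Define
$$L=\mathrm{OPT}-\mathbb E[w(\mu)],\qquad F(s)=\sum_i\mathbb E[F_i(s)],\qquad v(s)=\sum_i\mathbb E[v_i(s)].$$
The $i$-th expectation in each sum is over $\lambda_{-i}$. The slopes of $F$ are at most $\mathrm{OPT}$, and $v\ge0$. By Lemma 1,
$$\int_0^\alpha(\alpha-s)\,m_i(s)\,ds=\int_0^\alpha\!\!\int_0^sm_i(s')\,ds'\,ds\ge\int_0^\alpha F_i .$$

Take expectations in Lemma 2. Use $u_i=m_i+v_i$ and the fact that $\lambda_i$ is uniform and independent of $\lambda_{-i}$. For all $0\le\alpha\le\beta\le1$, we obtain
$$\alpha L\le(1+\alpha-\beta)F(\alpha)-2\int_0^\alpha F+\int_0^\beta(s-\alpha)\,v(s)\,ds. \tag{10}$$

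We now average these inequalities so that the unknown functions almost cancel. Let $x_0\in(0,1)$ solve $10-x+4\ln x=0$. The map
$$\alpha(x)=\frac{10-x+4\ln x}{18}$$
is an increasing bijection from $[x_0,1]$ to $[0,\frac12]$, with $\alpha'(x)=(4-x)/(18x)$. Define two functions on $[0,\frac12]$ by
$$\psi(\alpha(x))=x^{-2/3},\qquad d(\alpha(x))=\frac{2+x}6 .$$
Extend $\psi$ by $1$ on $[\frac12,1]$, and let $\phi(r)=\int_r^1\psi$. On $[0,\frac12]$ we have
$$-(1-d)\,\psi'=2\psi,\qquad\phi=d\,\psi. \tag{11}$$
The first identity follows from $-\psi'=12x^{-2/3}/(4-x)$. For the second, both sides equal $\frac12$ at $x=1$, and both have derivative $-x^{-5/3}(4-x)/18$ with respect to $x$.

Let $\sigma$ be the measure with density $-\psi'$ on $[0,\frac12]$ and an atom of mass $1$ at the point $1$. For $r\in[0,1)$,
$$\sigma((r,1])=\psi(r),\qquad\int_{(r,1]}(\alpha-r)\,d\sigma(\alpha)=\phi(r).$$
Set $\beta(\alpha)=\alpha+d(\alpha)$ on $[0,\frac12]$, and $\beta(1)=1$. On $[0,\frac12]$, the function $\beta$ increases to $\beta(\frac12)=1$.

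Integrate (10), with $\beta=\beta(\alpha)$, against $\sigma$. The left side becomes $\phi(0)L$.

By (11), the terms involving $F$ add up to
$$-\int_0^{1/2}(1-d)\,\psi'F+F(1)-2\int_0^1\psi F=2\int_{1/2}^1\big(F(1)-F(s)\big)\,ds\le\frac{\mathrm{OPT}}4 .$$

For the terms involving $v$, fix $s\in(0,1)$. Let $r\in[0,\frac12)$ solve $\beta(r)=s$ if $s\ge\beta(0)$, and let $r=0$ otherwise. The coefficient of $v(s)$ is
$$\int_{(r,1]}(s-\alpha)\,d\sigma(\alpha)=(s-r)\psi(r)-\phi(r)=(s-\beta(r))\,\psi(r)\le0 .$$

Consequently, $L\le\mathrm{OPT}/(4\phi(0))$, where
$$4\phi(0)=\frac{2(2+x_0)}{3x_0^{2/3}} .$$
This expression decreases in $x_0$. Since $\ln0.08385>-2.4788$, we have $x_0<0.08385$. Since $0.08385^2<0.1916^3$, it follows that
$$4\phi(0)>\frac{4.1677}{0.5748}>\frac{29}4 .$$
Hence $ar(\mathbb M_{RW})\le\big(1-\frac1{4\phi(0)}\big)^{-1}<\frac{29}{25}=1.16$. ∎

### 3.5 Instances on Which the Lower Bound Is Tight

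An instance is *$R$-thick* if its tasks are partitioned into publicly known classes of size at least $R$, where tasks in the same class have the same value and the same neighbours. All instances in the proof of Theorem 2 are $R$-thick, with $R$ arbitrarily large.

Let $D=\lceil\sqrt R\rceil$. The mechanism $\mathbb M_{RW}^R$ deletes from each class, independently, a number of tasks drawn uniformly from $\{0,\dots,D-1\}$. It then runs $\mathbb M_{RW}$. The deletions ignore the reports, so this mechanism is RA-truthful by Theorem 1.

We analyse it by splitting the value of each task between the task and its holder, as in the primal-dual analysis of Ranking [6]. Let $\varepsilon=1/(1+e^2)$ and
$$\chi(r)=\begin{cases}\varepsilon\,(1+e^{2-4r}),&0\le r\le\frac12,\\ \varepsilon/r,&\frac12\le r\le1.\end{cases}$$
This function is positive, decreasing, convex, and continuously differentiable. It satisfies $\chi(0)=1$ and $|\chi'|<4$.

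**Lemma 3.** *Fix $\lambda_{-i}$. Let $o\in T_i$ and $r=C_i(\{o\})/q_o$, and write $c_i(s)=C_i(B_i(s))$. Then*
$$\int_0^1u_i(s)\,\chi\Big(\frac{c_i(s)}{u_i(s)}\Big)\,ds\ge q_o\,(\chi(r)-\varepsilon),$$
*where the integrand is $0$ when $u_i(s)=0$.*

*Proof.* All weights are at most $1$, so $r\in[0,1]$. We have $c_i(s)=su_i(s)-f_i(s)$ and $f_i(s)\ge q_o(s-r)^+$. Set
$$\rho(s)=\max\{r,\,s-\tfrac12\},\qquad a(s)=\chi(\rho(s))+(s-\rho(s))\,\chi'(\rho(s)).$$
The tangent to $\chi$ at $\rho(s)$ shows that the integrand is at least $a(s)u_i(s)-\chi'(\rho(s))f_i(s)$. Integrating by parts, the integral is at least
$$a(1)f_i(1)+\int_0^1\big(-\chi'(\rho(s))-a'(s)\big)f_i(s)\,ds .$$

For $s<r+\frac12$, the coefficient of $f_i(s)$ is $2|\chi'(r)|$. For $s>r+\frac12$, we have $a=\varepsilon(1-e^{2-4\rho})$, and the coefficient is $0$.

If $r\le\frac12$, then $a(1)=0$, and the bound is at least $q_o|\chi'(r)|/4=q_o(\chi(r)-\varepsilon)$.

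If $r>\frac12$, then $a(1)=\varepsilon(2r-1)/r^2>0$, and the bound is at least
$$\frac{\varepsilon q_o}{r^2}\big((2r-1)(1-r)+(1-r)^2\big)=q_o(\chi(r)-\varepsilon).\qquad∎$$

**Theorem 4.** *On $R$-thick instances with unit capacities, $\mathbb M_{RW}^R$ satisfies*
$$\mathbb E[w]\ge\Big(\frac1{1+e^{-2}}-\frac9{\sqrt R}\Big)\mathrm{OPT}.$$
*Hence the best ratio of an RA-truthful mechanism on these instances tends to $1+e^{-2}$ as $R\to\infty$.*

*Proof.* We may assume $R\ge4$. Condition on the deletions, and fix an optimal matching of the remaining instance. Its welfare satisfies $\mathrm{OPT}'\ge(1-R^{-1/2})\mathrm{OPT}$, since each class loses at most an $R^{-1/2}$ fraction of its tasks. Let $o(i)$ be the task that this matching gives to $i$, if there is one.

Give task $j$ the share $g_j=q_j(1-\chi(\overline p_j/q_j))\ge0$. If $j$ is unmatched in the output $\mu$, then $\overline p_j=0$ and $g_j=0$. Let
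$$\Gamma=\sum_{j\text{ matched}}(\overline p_j-\underline p_j).$$
By (P1), (P3), and $|\chi'|<4$,
$$\begin{aligned}w(\mu)&=\sum_{j\text{ matched}}q_j\,\chi(\overline p_j/q_j)+\sum_jg_j\\&\ge\sum_{i:\,o(i)\text{ exists}}\Big[u_i(\lambda_i)\,\chi\Big(\frac{c_i(\lambda_i)}{u_i(\lambda_i)}\Big)+g_{o(i)}\Big]-4\Gamma .\end{aligned}$$

Fix $\lambda_{-i}$, and let $r=C_i(\{o(i)\})/q_{o(i)}$. By (P2), $g_{o(i)}\ge q_{o(i)}(1-\chi(r))$ for every $\lambda_i$. Lemma 3 then shows that the $i$-th bracket has expectation at least $(1-\varepsilon)q_{o(i)}$. Therefore
$$\mathbb E[w]\ge(1-\varepsilon)(1-R^{-1/2})\,\mathrm{OPT}-4\,\mathbb E[\Gamma]. \tag{12}$$

It remains to bound $\mathbb E[\Gamma]$. Consider a class of original size $k$, and fix $\lambda$ and the deletions in all other classes. Let $P(s)$ be the increase in $W$ when this class grows from $s-1$ to $s$ tasks. By (P1), $P$ is non-increasing. It lies between $0$ and the value of one task of the class.

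The remaining size $s$ is uniform on $\{s_0,\dots,k\}$, where $s_0=k-D+1\ge k/2$. At size $s$, each task of the class has $\overline p_j-\underline p_j=P(s)-P(s+1)$. By telescoping, the expected contribution of the class to $\Gamma$ is at most
$$kP(s_0)/D\le2s_0P(s_0)/D .$$

If $P(s_0)>0$, then at every size $s\ge s_0$ each maximum-weight matching uses at least $s_0$ tasks of the class. Thus $s_0P(s_0)$ is at most the value that $\mu$ allocates from this class. Summing over the classes gives $\mathbb E[\Gamma]\le2\,\mathrm{OPT}/\sqrt R$.

Substitute this in (12), and note that $1-\varepsilon=1/(1+e^{-2})$. This proves the inequality. The proof of Theorem 2 supplies the matching lower bound. ∎

## 4 Agents with Arbitrary Risk Attitudes

We now show that concavity is necessary for the guarantees above. A mechanism is *universally truthful* if it is a fixed distribution over deterministic truthful mechanisms. Such a mechanism is truthful for every non-decreasing $U$. Both halves of the next theorem adapt arguments from online matching [10, 1].

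**Theorem 5.** *Every mechanism that is truthful for all non-decreasing utility functions has $ar\ge e/(e-1)$. A universally truthful mechanism attains this ratio.*

*Proof.* Use the nested instances with classes $k=1,\dots,Z$, where $n_k=1$ and $q_k=1+k\delta$ for a small $\delta>0$. Let $\eta_k=\sum_ly_{kl}$.

Apply (2) with $U(x)=\mathbf 1[x\ge q_k]$. It shows that every type below $k$ receives a task from the classes $l\ge k$ with probability at least $\eta_k$. Hence (1) gives
$$(k-1)\eta_k+\sum_{l\ge k}\eta_l\le Z-k+1 .$$
Set $S_k=\sum_{l\ge k}(1-\eta_l)$. For $k\ge2$, the last inequality becomes
$$\frac{S_k}{k-1}\ge\frac1k+\frac{S_{k+1}}k .$$
Thus $S_1\ge S_k\ge(k-1)\sum_{l=k}^Z1/l$. Choosing $k=\lceil Z/e\rceil$ gives $S_1\ge(1-o(1))Z/e$.

The expected welfare is at most $R(1+Z\delta)(Z-S_1)$. Use (3), and let $R\to\infty$, $\delta\to0$, and $Z\to\infty$ in this order. This proves the lower bound.

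For the upper bound, recall that $\mathbb M_{AP}$ scans the tasks by non-increasing value and gives each to the first adjacent agent with spare capacity. It is truthful for every fixed order of the agents [2]. With a uniformly random order, it is universally truthful and coincides with Ranking.

For arbitrary capacities and any fixed arrival order of the tasks, Ranking matches in expectation at least a $1-1/e$ fraction of the maximum possible number of tasks [1]. Apply this to the tasks of value above $\theta$, which form a prefix of the scan. Integrating over $\theta$ gives $\mathbb E[w]\ge(1-1/e)\mathrm{OPT}$. ∎

## 5 Conclusion and Future Work

Randomization lowers the factor $2$ of [2] to exactly $e/(e-1)$ when nothing is assumed about the agents' attitude to risk. For risk-averse agents, it lowers the factor below $1.16$, but not below $1+e^{-2}$. The latter constant is asymptotically exact on thick instances with unit capacities.

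The main open question is whether some RA-truthful mechanism attains $1+e^{-2}$ on all instances. We also do not determine the exact ratio of $\mathbb M_{RW}$, which lies in $[1+e^{-2},1.16)$. Finally, the proof of Theorem 2 uses a family of utility functions. It would be interesting to know how much can be gained when the agents share a single, publicly known one.
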